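\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,amsfonts}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{Reduction Rates and Lower Bounds for $\beta$-Alternance Descent in Chebyshev Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crouzeix, Sukhorukova and Ugon turned the classical proof of the alternance theorem into descent algorithms, driven by the points where the error reaches a fraction $\beta$ of its maximum. Their reduction rate depends on a modulus of continuity. In the first part of this paper we remove this dependence for polynomials of degree $n$, as long as $\beta$ times the current error exceeds the optimal error. The governing quantity is Kneser's constant for factors of polynomials. Consider the number of steps needed to bring $\beta$ times the error within a tenth of the initial error of the optimum. For fixed $\beta\in[3/4,1)$, its worst case over all continuous functions and all step lengths accepted by the algorithm is $n^{O(1)}e^{4Gn/\pi}$, where $G$ is Catalan's constant. For fixed $n\geq3$ it is of order $1/(1-\beta)$ as $\beta\to1$, and no choice of descending step lengths improves this order. In the second part we show that, for fixed $\beta\in[1/2,1)$, their fixed knots spline algorithm with exact line search can need exponentially many steps to reduce the error by one per cent. The count is exponential in the number of knots for a function which is itself a spline of degree $7$ on these knots, and exponential in the degree with a single interior knot.
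\end{abstract}

\noindent\textbf{Keywords:} Chebyshev Approximation, Alternance, Polynomial Splines, Lower Bounds.\\
\noindent\textbf{AMS classification:} 41A50, 41A15, 41A17, 65D15, 90C47.

\section{Introduction}

Let $f:[a,b]\to\R$ be continuous and let $\Pi_n$ be the space of polynomials of degree at most $n$. We are interested in the computation of
$$E=\min_{\sigma\in\Pi_n}\|\sigma-f\|,\qquad \|g\|=\max_{t\in[a,b]}|g(t)|,\eqno{(cpa)}$$
and in the same problem for continuous splines with fixed knots. A classical proof of Chebyshev's theorem improves any $\sigma$ whose error alternates too few times: one places a zero between consecutive groups of extreme points of opposite signs, and subtracts a multiple of the polynomial with these zeros.

Crouzeix, Sukhorukova and Ugon \cite{CSU} iterate this step. They treat a point as extreme when the error there is at least $\beta$ times its norm $M$, and they put the zeros at midpoints. If there are $k$ sign changes, their Theorem 2.3 guarantees a relative decrease
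$$\frac{(1-\beta)\tau}{1+\tau},\qquad \tau=\frac ek\left[\frac{(k-1)\mu}{2e(b-a)}\right]^k,$$
where $\mu$ is the least distance over which the error varies by $2\beta M$. This estimate underlies the convergence proof for their polynomial algorithm. They also propose a prototype algorithm for splines, without a rate. Moduli of continuity enter in a similar way in the quantitative alternation theorems of Bridges \cite{Br} and Kohlenbach \cite{Ko}. We know of no bound for the method of \cite{CSU} that is uniform in $f$, and of no lower bound.

The goal of this paper is to find out how fast the method really is. Write $M_l$ for the error after $l$ steps. Let $N(n,\beta)$ be the largest number of steps that the polynomial algorithm, run at the constant level $\beta$, can take to reach
\begin{equation}\label{goal}
\beta M_l\leq E+M_0/10 .
\end{equation}
The worst case is taken over all $f$ and all step lengths that the algorithm accepts. We prove that
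$$\begin{array}{ll}
N(n,\beta)=n^{O(1)}\,(3.2099\ldots)^n&\text{for fixed }\beta\in[3/4,1)\text{ and }n\to\infty,\\[2pt]
N(n,\beta)=\Theta\big(1/(1-\beta)\big)&\text{for fixed }n\geq3\text{ and }\beta\to1 .
\end{array}$$
The base $3.2099\ldots=e^{4G/\pi}$ comes from an inequality of Kneser \cite{Kn}, whose asymptotics are due to Borwein \cite{Bo}; see also \cite{PR}. Our examples exploit zigzagging, a phenomenon long known for descent methods in minimax problems \cite{DM}.

In section~\ref{sec:two} we find the worst-case reduction in one step, up to a power of $n$. The example given there defeats every choice of zeros and of step length. Section~\ref{sec:three} proves the two estimates above. The first lower bound uses short steps which the algorithm accepts, while the second holds for all descending steps. Finally, section~\ref{sec:four} treats splines, for which whole runs are exponentially long even with exact line search.

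\section{The reduction rate of one step}\label{sec:two}

Throughout, $\beta\in(0,1)$ and $\eta=1-\beta$. A continuous function $g$ is \emph{centred} if $\max g=-\min g=M>0$. A point is \emph{active} if $|g(t)|\geq\beta M$, and $A$ is the set of active points. A \emph{gap} is an open interval without active points whose two ends are active and carry opposite signs of $g$. The number $k\geq1$ of gaps is finite; it is the number $k(\beta)$ of \cite{CSU}. Given a point $\xi_i$ in each gap, set
$$\gamma(t)=\pm\prod_{i=1}^k(t-\xi_i),\qquad \rho=\frac{\min_A|\gamma|}{\|\gamma\|},$$
where the sign is such that $\gamma g>0$ on $A$. Since $|\gamma|$ has no local minimum on $\R$ apart from its zeros, $\rho$ is the quantity $\rho(\beta)$ of \cite{CSU}.

The basic estimate of \cite{CSU} is that some $\lambda>0$ satisfies
\begin{equation}\label{test}
\|g-\lambda\gamma\|\leq\frac{1+\beta\rho}{1+\rho}\,M .
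\end{equation}
Indeed, take $\lambda\|\gamma\|=h=\eta M/(1+\rho)$. Then $|g-\lambda\gamma|\leq\max(M-\rho h,\beta M+h)$, and both terms equal the right side of (\ref{test}). This right side is at most $M-\eta\rho M/2$.

All statements are invariant under affine changes of variable, so in this section $[a,b]=[-1,1]$. We use Markov's inequality $\|P'\|\leq n^2\|P\|$ for $P\in\Pi_n$, and Kneser's inequality \cite{Kn,Bo}: \emph{if $\deg P_1=k$ and $P_1P_2\in\Pi_n$, then}
\begin{equation}\label{kneser}
\|P_1\|\,\|P_2\|\leq K_{k,n}\|P_1P_2\|,\qquad K_{k,n}=\prod_{j=1}^k\cot^2\frac{(2j-1)\pi}{4n}.
\end{equation}
The constant is usually written $2^{n-1}\prod_{j\leq k}(1+c_j)\prod_{j\leq n-k}(1+c_j)$, where $c_j=\cos\frac{(2j-1)\pi}{2n}$ are the zeros of the Chebyshev polynomial $T_n$. The two forms agree because $T_n(1)=1$. Set $K_n=\max_kK_{k,n}=K_{\lfloor n/2\rfloor,n}$. Comparison with the integral $\int_0^{\pi/4}\log\cot x\,dx=G$ gives
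$$\log K_n=\frac{4G}{\pi}\,n+O(\log n).$$

\begin{thm}\label{rate}
Let $g$ be centred, let $E=\dist(g,\Pi_n)$, and assume that
$$u:=\frac{\beta M-E}{2M}>0 .$$
Then $k\leq n$ and the following hold.
\begin{enumerate}
\item For some choice of the points $\xi_i$, one has $\rho\geq u/K_{k,n}$.
\item If the $\xi_i$ are the midpoints of the gaps, then
$$\rho\geq\frac{u}{4n^4K_{k,n}}\,\max\left(2^{-k},\frac{u}{8n^2}\right).$$
\end{enumerate}
\end{thm}

\begin{proof}
1) Let $P\in\Pi_n$ be the best approximation to $g$, divided by $2M$. Then $\|P\|\leq1$ and ${\rm sign}(g)P\geq u$ on $A$. Hence $P$ has a zero $z_i$ in each gap, and $k\leq n$. Number the gaps from left to right and write $P=\gamma_zQ$ with $\gamma_z=\prod(t-z_i)$. By (\ref{kneser}), for $t\in A$,
$$u\leq|\gamma_z(t)|\,\|Q\|\leq K_{k,n}|\gamma_z(t)|/\|\gamma_z\| .$$

2) We compare $\gamma$ with $\gamma_z$. Let $t\in A$, and let the ends of the $i$-th gap be at distances $d_i<d_i'$ from $t$. Then
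$$\frac{|t-z_i|}{|t-\xi_i|}\leq\frac{2d_i'}{d_i+d_i'}\leq\min\left(2,\sqrt{d_i'/d_i}\right).$$
Markov's inequality gives $d'_i\geq|t-z_i|\geq u/n^2$. On each side of $t$, use the bound $2$ for the nearest gap and the square root for the others. The gaps are disjoint, so the square roots telescope to at most $\sqrt{2n^2/u}$. Using instead the bound $2$ for all gaps gives $2^k$. Therefore
$$|\gamma_z(t)|\leq\min(2^k,8n^2/u)\,|\gamma(t)|\qquad\forall\,t\in A .$$

Next, let $t\in[-1,1]$ and let $j$ be the number of $\xi_i\leq t$. One has $|t-\xi_i|\leq|t-z_{i-1}|$ for $2\leq i\leq j$, and $|t-\xi_i|\leq|t-z_{i+1}|$ for $j<i<k$. At most two factors of $\gamma$ remain, each bounded by $2$. Thus $|\gamma(t)|\leq4|R(t)|$, where $R$ is $\gamma_z$ with one or two linear factors removed. By the mean value theorem and Markov's inequality, each removal multiplies the norm by at most $k^2$. So $\|\gamma\|\leq4n^4\|\gamma_z\|$, and part 1) concludes.
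\end{proof}

To show that $K_{k,n}$ is the right constant, put $y_j=\cos(j\pi/n)$ for $0\leq j\leq n$. The zeros of $T_n$ cut $[-1,1]$ into closed intervals $J_0,\dots,J_n$, numbered so that $y_j\in J_j$.

\begin{lem}\label{growth}
Let $1\leq k<n$, and let $Q\in\Pi_k$ satisfy $(-1)^jQ(y_j)\geq d>0$ for $0\leq j\leq k$. If $i\in\{n-1,n\}$ and $i>k$, then $(-1)^kQ(y_i)\geq dK_{k,n}/(2n^4)$.
\end{lem}

\begin{proof}
Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials of $y_0,\dots,y_k$. The sign of $\ell_j(y_i)$ is $(-1)^{k+j}$, so $(-1)^kQ(y_i)\geq d|\ell_0(y_i)|$. With $x=\pi/(2n)$, the monotonicity of the cotangent gives
$$|\ell_0(y_n)|=\prod_{j=1}^k\cot^2jx\geq K_{k,n}\tan^2\frac x2\,\cot^2kx\geq K_{k,n}\frac{x^4}{4}\geq\frac{K_{k,n}}{n^4}.$$
If $k\leq n-2$, then
$$\frac{\ell_0(y_{n-1})}{\ell_0(y_n)}=\prod_{m=n-k}^{n-1}\frac{\sin(m-1)x\,\sin(m+1)x}{\sin^2mx}\geq\frac{\sin(n-k-1)x}{\sin(n-k)x}\geq\frac12 .\qedhere$$
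\end{proof}

\begin{thm}\label{sharp}
Let $1\leq k<n$ and $\beta\in[1/2,1)$. There is a centred function $g$ with $M=1$, with $k$ gaps and with $\dist(g,\Pi_n)\leq1/3$, such that
$$\|g-Q\|\geq1-\frac{3n^4\eta}{K_{k,n}}\qquad\forall\,Q\in\Pi_k .$$
\end{thm}

\begin{proof}
Let $g=T_n$ on $J_0,\dots,J_k$ and $g=(1-4\eta/3)T_n$ on the other intervals. There are $k$ gaps, and $\|g-(1-2\eta/3)T_n\|=2\eta/3\leq1/3$.

Assume that $d=1-\|g-Q\|>0$. Then $(-1)^jQ(y_j)\geq d$ for $j\leq k$. Take $i\in\{n-1,n\}$ with $i-k$ odd. By Lemma~\ref{growth}, $g(y_i)$ and $Q(y_i)$ have opposite signs and
$$1\geq|g(y_i)-Q(y_i)|\geq1-\frac{4\eta}3+\frac{dK_{k,n}}{2n^4}.\qedhere$$
\end{proof}

This example has $u\geq1/12$. Hence, for $\beta\geq1/2$ and among errors with $u\geq1/12$, the worst relative decrease in one step is $\eta\,n^{O(1)}e^{-4Gn/\pi}$. The midpoints achieve this rate, and no polynomial correction of degree at most $k$ beats it.

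\section{The number of steps for polynomials}\label{sec:three}

Algorithm 2 of \cite{CSU} starts from the affine interpolant of $f$ at $a$ and $b$. It repeats the following operations on the error $g=\sigma-f$.
\begin{enumerate}
\item Centre $g$ by subtracting a constant. If $k\geq n+1$, stop.
\item Form $\gamma$ from the midpoints of the gaps. Replace $g$ by $g-\lambda\gamma$, where $\lambda>0$ is any number for which (\ref{test}) holds strictly.
\end{enumerate}
This is the algorithm at a constant level $\beta$; its options for varying $\beta$ are discussed at the end of the section. Let $g_l$ be the centred error after $l$ steps, and $M_l=\|g_l\|$. Centring never increases the norm, so $M_l$ is nonincreasing.

\subsection{A bound which does not depend on the function}

\begin{thm}\label{upper}
Let $f$ be continuous and $0<\varepsilon<1$. Assume that every step satisfies (\ref{test}), as exact line search does. If $\beta M_l>E+\varepsilon M_0$, then the algorithm does not stop at $g_l$, and
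$$l\leq\frac{256\,n^6K_n}{\beta\eta}\,\min\left(\frac1\varepsilon,\;2^n\log\frac1\varepsilon\right).$$
\end{thm}

\begin{proof}
Put $v_j=(\beta M_j-E)/M_0\leq1$. While $v_j>0$, Theorem~\ref{rate} applies to $g_j$ with $u\geq v_j/2$, and $k\leq n$. Since $M_{j+1}\leq M_j-\eta\rho M_j/2$,
$$v_{j+1}\leq v_j-\frac{\beta\eta\,v_j}{16n^4K_n}\max\left(2^{-n},\frac{v_j}{16n^2}\right).$$
With $c=\beta\eta/(256n^6K_n)$, this gives both $1/v_{j+1}\geq1/v_j+c$ and $v_{j+1}\leq(1-2^{-n}c)v_j$ for $j<l$. The claim follows from $v_l>\varepsilon$.
\end{proof}

Taking $\varepsilon=1/10$ gives the upper bounds for $N(n,\beta)$. We now show that neither $K_n$ nor $1/\eta$ can be removed.

\subsection{The factor $K_n$}

\begin{thm}\label{lazy}
Let $\beta\in[3/4,1)$ and let $n$ be larger than an absolute constant. There are a continuous $f$ and a sequence of accepted step lengths for which (\ref{goal}) fails for all $l\leq K_n/(4000n^8)$.
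\end{thm}

\begin{proof}
Let $k=\lfloor n/2\rfloor$, and take $i\in\{n-2,n-1\}$ with $i-k$ even. Set $g_0=(1-\eta/2)T_n$ on $J_0,\dots,J_k$, $g_0=T_n$ on $J_i\cup J_{i+1}$, and $g_0=0$ on the other intervals. Choose $b\in(1,1+n^{-2})$ with $T_n(b)\leq6/5$. Extend $g_0$ affinely to $[-b,b]$ so that it vanishes at $\pm b$, and enlarge $J_0$ and $J_n$ accordingly. For $f=-g_0$ the initial error is $g_0$. One has $M_0=1$ and $E\leq\|g_0-T_n/2\|\leq3/5$.

Let $g$ be centred, with $M\leq1$ and $\|g-g_0\|\leq\eta/10$. The points $y_0,\dots,y_k,y_i,y_{i+1}$ are active. At every active point, $|g_0|\geq1/2$ and $g$ has the sign of $g_0$. Hence there are $k+1$ gaps and $\gamma=\pm(t-\xi)\gamma_1$, where $y_{i+1}<\xi<y_i$ and the $k$ zeros of $\gamma_1$ separate $y_0,\dots,y_k$.

These $k$ zeros are positive, and $J_i\cup J_{i+1}$ lies within $O(n^{-2})$ of $-b$. So $|\gamma_1|\geq\|\gamma_1\|/2$ on $J_i\cup J_{i+1}$ for large $n$. By Markov's inequality for $T_n$, the gap around $\xi$ has length at least $n^{-2}$. Therefore
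\begin{equation}\label{fast}
|\gamma(t)|\geq\frac{\|\gamma_1\|}{4n^2}\geq\frac{\|\gamma\|}{12n^2}\qquad\forall\,t\in A\cap(J_i\cup J_{i+1}).
\end{equation}
On the other hand, Lemma~\ref{growth} gives $\min_{j\leq k}|\gamma(y_j)|\leq4n^4\|\gamma_1\|/K_n$. Together with (\ref{fast}), this yields $\rho\leq16n^6/K_n$.

Choose $\lambda$ with $\lambda\|\gamma\|=h:=12n^2\eta\rho$. At the points in (\ref{fast}), $|g-\lambda\gamma|\leq M-\eta\rho$. At all other points $|g|\leq M-3\eta/10$, so the same bound holds for large $n$. Thus $\lambda$ is accepted. The step and the centring together move $g$ by at most $2h\leq384\,\eta n^8/K_n$.

By induction, $\|g_l-g_0\|\leq\eta/10$ for $l\leq K_n/(4000n^8)$. For such $l$ one has $\beta M_l>0.73>E+1/10$.
\end{proof}

\subsection{The factor $1/(1-\beta)$}

The next result holds for every line search, even one designed with full knowledge of $f$.

\begin{thm}\label{valley}
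Let $n\geq3$ and $\eta\leq1/45$. There is a piecewise linear $f$, with $M_0=1$ and $E\leq2/3$, which has the following property. For all step lengths $\lambda>0$ such that $\|g-\lambda\gamma\|\leq\|g\|$,
$$M_l\geq1-9\eta l\qquad\text{for all }\;l\leq\frac1{45\eta}.$$
In particular, (\ref{goal}) fails for all these $l$.
\end{thm}

\begin{proof}
Take $[a,b]=[-4.01,4.01]$ and $f=-g_0$, where $g_0$ is odd. On $[0,b]$, $g_0$ vanishes except for three triangular peaks of half-width $0.01$, centred at $1$, $3$ and $4$, with
$$g_0(1)=1,\qquad g_0(3)=1-2\eta,\qquad g_0(4)=-(1-2\eta).$$
The cubic $(13t-t^3)/30$ is bounded by $0.61$. On the peaks it has the sign of $g_0$ and modulus at least $0.38$. Hence $E\leq2/3$.

Consider an error $g=g_0-P$ with $M\leq1$, where $P=ct+d(13t-t^3)$ and $d\geq0$. It is odd, hence centred. Assume that $D:=2\eta+12d\leq1/5$. The numbers $v_1=g(1)$, $v_2=g(3)=1-D-3c$ and $v_3=-g(4)=1-D+4c$ satisfy
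\begin{equation}\label{walls}
7v_1=5v_2+2v_3+14\eta,\qquad 4v_2+3v_3=7(1-D).
\end{equation}
So $M\geq1-D$. From $v_2,v_3\leq1$ we get $|c|\leq D/3$, whence $\|P\|<0.6<\beta M$ and $\|P'\|<1$. It follows that all active points lie on the peaks and have their signs. Moreover, a peak contains an active point if and only if its centre is active.

The points $3$ and $4$ cannot both be active, since (\ref{walls}) would give $v_1\geq\beta M+2\eta>M$. Two cases remain.

i) The points $1$ and $4$ are not both active. Then there is a single gap, symmetric about $0$, and $\gamma=\pm t$. The step leaves $D$ unchanged.

ii) The points $1$ and $4$ are active. Then $\gamma=t(\xi^2-t^2)$ with $|\xi-5/2|\leq0.01$, so $\gamma(3)\leq-8$. By (\ref{walls}), $v_2\geq M-4.2\eta$. The new error at $3$ is at least $v_2+8\lambda$ and at most $M$. Hence $\lambda\leq0.525\eta$, and $D$ increases by $12\lambda\leq6.3\eta$.

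In both cases $k\leq3$, and the new error has the same form. By induction, $D\leq2\eta+6.3\eta l\leq9\eta l$ after $l\geq1$ steps, as long as $9\eta l\leq1/5$. Finally, $\beta M_l>0.78>E+1/10$.
\end{proof}

Varying the level as in \cite{CSU} does not change this order. There, $\beta$ starts at some $\beta_0$ and is replaced by $\max(\beta^-,\gamma^-\beta)$ after each step. It is replaced by $\min(\gamma^+\beta,\beta^+)$ whenever $k\geq n+1$ and $\beta<\beta^+$. Fix $\beta_0$, $\beta^-$ and $\gamma^-\leq1<\gamma^+$, and let $\eta=1-\beta^+$ tend to $0$.

Only finitely many of the numbers $\beta_0(\gamma^+)^j$, $\beta^-(\gamma^+)^j$, $\gamma^-(\gamma^+)^j$, $j\geq0$, are below $1$. Choose $\kappa\in(0,1/5]$ so that those are at most $1-2\kappa$. Add to $g_0$ an odd oscillation of norm $1-\kappa$, supported in $[-\kappa/10,\kappa/10]$, with at least $n+2$ alternating extreme points.

Recall that $|P(t)|\leq|t|$. While $D\leq\kappa/2$ and $\eta\leq\kappa/4$, the oscillation forces $k\geq n+1$ at every level up to $1-2\kappa$, and it is inactive at level $\beta^+$. So every step is taken at level $\beta^+$ and the proof above applies. The error stays at least $1-\kappa/2$ for $\lfloor\kappa/(18\eta)\rfloor$ steps, although $E\leq1-0.9\kappa$.

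\section{Spline approximation with fixed knots}\label{sec:four}

Let $a=x_0<\dots<x_{p+1}=b$ and $I_i=[x_i,x_{i+1}]$. Let $\Sigma$ be the space of continuous functions which are polynomials of degree at most $n_i\geq1$ on $I_i$. Algorithm 4 of \cite{CSU} starts from the piecewise linear interpolant of $f$ at the knots. After centring the error $g$, it scans the gaps from left to right. A gap $(t^+,t^-)$ with $t^+\in[x_i,x_{i+1})$ produces the zero
\begin{equation}\label{rule}
\xi=\tfrac12\left[\,t^++\min(t^-,x_{i+1})\,\right],
\end{equation}
provided that $I_i$ has so far received fewer than $n_i$ zeros. The remaining rules, including the stopping rule, apply only when this proviso fails. It never fails in our examples.

The direction $\delta\in\Sigma$ is, on each $I_i$, a nonzero multiple of the product of the factors $t-\xi$ with $\xi\in I_i$, and $\delta g>0$ on $A$. It is unique up to a positive factor. (It is constructed in \cite[Proposition 4.3]{CSU}; the listing of the algorithm writes $\gamma$ for it.) The step length is left open in \cite{CSU}. We use \emph{exact line search}: $g$ is replaced by $g-\lambda\delta$, where $\lambda$ is any minimiser of $\|g-\lambda\delta\|$.

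Both examples below have the same three parts. On the left, a permanent alternation makes $\delta$ exponentially small at the extreme points. In the middle, an optional zero allows $\delta$ to change sign from one step to the next. On the right, two interlaced alternations are active in turn, and they produce large corrections which cancel each other.

\subsection{Many knots}

\begin{thm}\label{many}
Let $\beta\in[1/2,1)$, $p=2q\geq2$, $x_i=i$ and $r=2\cos(2\pi/7)=1.2469\ldots$ There is a continuous spline $f$ of degree $7$ with these knots, and with $M_0=1$, which has the following property. For any degrees $n_i\geq1$, the algorithm with exact line search performs at least $N=\lfloor\eta r^{q}/600\rfloor$ steps, and $M_N\geq1-r^{-q}$.
\end{thm}

If all $n_i\geq7$, the optimal error in this example is $0$.

\begin{proof}
1) \textbf{Construction.} On each $I_i$ we use the coordinate $s=-1+(1+r)(t-i)\in[-1,r]$. Put $\nu=\eta r^{-q}/14$. We need two odd polynomials of degree $7$ which vanish at $1$ and $r$ and have norm $1$ on $[-r,r]$.

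The first, $\chi$, is a positive multiple of $s(1-s^2)^2(r^2-s^2)$. It has the sign of $s$. Before normalisation it exceeds $0.36$ at $s=1/2$ and is below $r(r^2-1)^3<0.22$ on $[1,r]$. Hence $\chi\leq2/3$ on $[1,r]$.

For the second, let $\varphi(s)=-T_7(s\sin\frac{2\pi}7)$. Its positive zeros are $s_1=0.55\ldots$, $1$ and $r$. It takes the values $1,-1,1$ at $0.28\ldots$, $0.79\ldots$, $1.15\ldots$, and $|\varphi|<0.8$ on $[-1/7,1/7]$. Let $\psi$ be the normalised positive multiple of $\varphi(s)\,[1+\varepsilon/(s_1^2-s^2)]$. The bracket raises the two central extrema and lowers the others. So, for small $\varepsilon>0$, on $[-r,r]$:
\begin{itemize}
\item $|\psi(s)|=1$ only at points where $s\psi(s)>0$;
\item $\max_{[1/7,1]}\psi=1$ and $\min_{[1/7,1]}\psi\leq-1+\nu$;
\item $|\psi(s)|<0.9$ for $|s|\leq1/7$.
\end{itemize}
Let $f=-g_0$, where
$$g_0=\begin{cases}(-1)^i\chi(s)&\text{on }I_i,\ i<q,\\
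(-1)^{q-1}(1-\eta/2)\,4(t-q)(q+1-t)&\text{on }I_q,\\
(-1)^i\beta\,\psi(s)&\text{on }I_i,\ i>q.\end{cases}$$
This function is centred and vanishes at the knots, so it is the initial error. We call $[0,q+1]$ the left part and $[q+1,b]$ the right part. On the right part set $w=(-r)^{i-2q}s/r$ on $I_i$. Then $w$ is continuous, $w(b)=\max|w|=1$, $|w(q+1)|=r^{-q}$ and $|w|\geq r^{-q}|s|$.

We prove the following statements by induction on $l\leq N$.
\begin{description}
\item[(a)] On the left part, $|g_l-g_0|\leq40lr^{-q}$. On each $I_i$ with $i<q$, $g_l-g_0$ is a multiple of $s$. On $I_0$, $|g_l-g_0|\leq40lr^{-2q}|s|$.
\item[(b)] On the right part, $g_l=g_0+a_lw$, where $a_0=0$ and $(-1)^la_l\geq\eta/2$ for $l\geq1$.
\end{description}
Note that $40Nr^{-q}\leq\eta/15$. Looking at the extreme points of $g_0$ in $I_0$, we see that (a) implies
\begin{equation}\label{level}
M_l\geq1-\eta r^{-q}/15>1-\nu .
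\end{equation}
This gives the theorem. Assume (a) and (b) for some $l<N$.

2) \textbf{The direction.} On the left part, active points have the sign of $g_0$, and the maximum points of $|g_0|$ in each $I_i$ are active. On $I_i$ with $i<q$, the function $g_l$ is odd in $s$ for $|s|\leq1$. So $I_i$ contains exactly one gap, and its midpoint is $s=0$. No gap contains any of the knots $1,\dots,q$.

On the right part, every active point satisfies $(-1)^lwg_l>0$. For $l=0$ this is the first property of $\psi$. For $l\geq1$, an active point violating it would have
$$\beta|\psi(s)|=|g_l|+|a_lw|\geq\beta M_l+|a_lw| .$$
Then $|\psi(s)|>0.9$, so $|s|>1/7$ and $|a_lw|\geq\nu$. This contradicts (\ref{level}).

Each $I_i$ with $i>q$ has an active point with $s\in[1/7,1]$: take the maximum point of $\psi$ there if $l$ is even, and the minimum point if $l$ is odd. By oddness, $I_i$ again contains exactly one gap, with midpoint $s=0$. No gap contains any of the knots $q+2,\dots,2q$. After normalisation, $\delta=(-1)^lw$ on the right part.

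There may be one more gap $(t^+,t^-)$, with $t^+\in I_q$ and $t^-\in I_{q+1}$. Rule (\ref{rule}) puts its zero in $I_q$. Since $|g_0(t^+)|\geq\beta M_l-\eta/15>0.4$, this zero is at distance at least $1/20$ from $q+1$. In either case $|\delta|\leq20r^{-q}$ on $I_q$. By continuity of $\delta$,
$$|\delta|\leq20r^{-q}\,r^{i-q}|s|\qquad\text{on }I_i,\ i<q.$$
No interval has received more than one zero.

3) \textbf{The step.} Put $h_\lambda=g_l-\lambda\delta$, and let $F_-(\lambda)$ and $F_+(\lambda)$ be its norms on the left and right parts. Since $\delta$ is a descent direction, $|\delta(b)|=1$ and $|a_l|=|g_l(b)|\leq1$, any minimiser $\lambda$ lies in $(0,2)$.

For $\lambda\in[0,2]$, the function $h_\lambda$ satisfies (a) with $l+1$ in place of $l$. So $F_-(\lambda)\geq1-\eta/15$, and this norm is attained only at points with $|s|\leq1$ in the intervals $I_i$, $i<q$. At such extreme points $h_\lambda\delta>0$, hence $F_-$ is strictly decreasing on $[0,2]$. By oddness, both values $\pm F_-(\lambda)$ are attained.

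The function $F_+$ is convex, and $F_+(|a_l|)=\beta<F_-(|a_l|)$. Thus a minimiser satisfies $\lambda\geq|a_l|$. It also satisfies $F_-(\lambda)=F_+(\lambda)$: otherwise a slightly longer step (if $F_->F_+$) or a slightly shorter one (if $F_+>F_-$) would be better.

Consequently $h_\lambda$ is already centred, and $g_{l+1}=h_\lambda$ with $a_{l+1}=(-1)^l(|a_l|-\lambda)$. Finally, $\beta+|a_{l+1}|\geq F_+(\lambda)\geq1-\eta/15$ gives $|a_{l+1}|\geq\eta/2$. This proves (a) and (b) for $l+1$.
\end{proof}

\subsection{One interior knot}

\begin{thm}\label{one}
Fix $\beta\in[1/2,1)$. Let $p=1$, with the interior knot at the midpoint, and let $n_0=n_1=n$. For all large $n$ there is a piecewise linear $f$, with $M_0=1$ and $\dist(f,\Pi_n)\leq1/10$, for which the algorithm with exact line search performs at least $2^{n/10^4}$ steps while the error stays above $0.99$.
\end{thm}

\begin{proof}
1) \textbf{Construction.} Set
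$$m=\lceil n/10^4\rceil,\quad \ell=2m+2,\quad L=101\ell,\quad \alpha=100^{-m},\quad N=2^m .$$
The knots are $-L,0,L$. All terms $o(1)$ refer to $m\to\infty$ and are uniform in $t$ and in $l\leq N$.

Let $S$ be the odd $2$-periodic function with $S(t)=\min(2t,2-2t)$ on $[0,1]$, and let
$$w(t)=\prod_{j=1}^m\frac{t-2j}{L-2j},\qquad Z=[-L,-L+\ell].$$
Let $U$ consist of $[\ell,L]$ and of the points of $[0,\ell]$ within $1/4$ of a half-integer. The distances from a half-integer to the even integers are distinct elements of $\{\frac12,\frac32,\dots\}$. Since $L\leq404m$, it follows that
\begin{equation}\label{wlow}
|w|\geq\frac{m!}{(4L)^m}\geq\left(\frac{m}{4eL}\right)^m\geq\alpha^2\qquad\text{on }U.
\end{equation}

Define $g_0=S$ on $Z$. On $[0,\ell]$, define $g_0=\beta S$ where $wS\geq0$, and $g_0=(\beta-\alpha^3)S$ where $wS<0$. Put $g_0=0$ elsewhere, and $f=-g_0$. Then $g_0$ is the initial error and has Lipschitz constant $2$. Jackson's theorem \cite[Chapter 4]{Ch} states that $\dist(f,\Pi_n)\leq\pi\Lambda/(2n+2)$ for a $\Lambda$-Lipschitz function on $[-1,1]$. After scaling, it gives $\dist(f,\Pi_n)\leq\pi L/(n+1)\leq1/10$ for large $n$.

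Normalise the directions by $|\delta_j(L)|=1$. Since $|g_j(L)|\leq1$, the step lengths satisfy $\lambda_j\leq2$. Put $a_l=-\sum_{j<l}(-1)^j\lambda_j$. We prove by induction that, for $j<N$:
\begin{description}
\item[(a)] $\delta_j(L)=(-1)^j$, and the right piece of $\delta_j$ has degree $m$, with zeros within $4N\alpha$ of $2,4,\dots,2m$ respectively;
\item[(b)] $|\delta_j|\leq\alpha$ on $[0,\ell]$, $|\delta_j|\leq2\alpha$ on $[-L,0]$, and $|\delta_j|\leq\alpha^3$ on $Z$;
\item[(c)] $(-1)^{j+1}a_{j+1}\geq1/2$.
\end{description}

2) \textbf{The error.} Assume (a)--(c) for $j<l$, where $l\leq N$. Write $g_l=g_0-\sum_{j<l}\lambda_j\delta_j-C_l$, where $C_l$ collects the centring constants. The function $g_0$ takes both values $\pm1$ on $Z$, and $M_l\leq1$. So (b) gives
\begin{equation}\label{drift}
|C_l|\leq2N\alpha^3,\qquad M_l\geq1-2N\alpha^3 .
\end{equation}
For $l=N$ this proves the theorem. Moreover, $|g_l-g_0|\leq5N\alpha$ on $[-L,0]$ and $|g_l-g_0|\leq3N\alpha$ on $[0,\ell]$.

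The points of $U$ are at distance at least $1/4$ from the zeros of $w$. By (a), $\delta_j=(-1)^j(1+O(mN\alpha))\,w$ on $U$. Since $mN^2\alpha\to0$, relations (\ref{wlow}) and (\ref{drift}) give
\begin{equation}\label{state}
g_l=g_0+(a_l+o(1))\,w\qquad\text{on }U .
\end{equation}

3) \textbf{The direction.} Let $l<N$. An active point of $[0,\ell]$ has $\beta|S|\geq\beta-4N\alpha$. So it lies within $4N\alpha$ of a half-integer, belongs to $U$, and has the sign of $S$.

Every active point of $U$ satisfies $(-1)^lwg_l>0$. For $l=0$ this holds by construction. For $l\geq1$, a violation would give $|g_0|\geq\beta M_l+\alpha^2/3>\beta$, by (c) and (\ref{wlow})--(\ref{state}). Conversely, the same relations show that each half-integer of $[0,\ell]$ with $(-1)^lwS>0$ is active.

Each interval $(2i,2i+2)$, $0\leq i\leq m$, contains exactly one such half-integer. Those of two adjacent intervals are symmetric about the common end, because $S$ is odd about this point and $w$ changes sign there. Active points of $[\ell,L]$ have the same sign $(-1)^l$ as those of $(2m,\ell)$. Hence $[0,L]$ contains $m$ gaps, and (a) holds for $j=l$. As $\ell/(L-\ell)=1/100$, we get $|\delta_l|\leq\alpha$ on $[0,\ell]$.

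In $[-L,0]$, the active points lie in $Z$, have the sign of $S$, and include all half-integers of $Z$. They produce $2m+1$ zeros in $Z$. The product of the corresponding factors, normalised to be $1$ at $0$, is bounded by $1$ on $[-L,0]$ and by $\alpha^2/100$ on $Z$.

If a gap contains the knot $0$, rule (\ref{rule}) adds a zero in $[-L/2,-50\ell]$. Its factor, normalised in the same way, is bounded by $2$ on $[-L,0]$. Since $|\delta_l(0)|\leq\alpha$, we obtain (b) for $j=l$. Each interval has received at most $2m+2\leq n$ zeros.

4) \textbf{The step.} Put $h=g_l-\lambda_l\delta_l$. The estimates of part 2) apply to $h$, with $a_{l+1}$ in place of $a_l$. In particular $\|h\|\geq1-o(1)$. There is a point $t$ with $|h(t)|=\|h\|$ and $h(t)\delta_l(t)\leq0$, for otherwise a longer step would be better.

This point is not in $Z$: there it would be active for $g_l$, with the same sign, and $h(t)\delta_l(t)>0$. It is not in $(-L+\ell,\ell]$, where $|h|\leq\beta+o(1)$. So $t\in[\ell,L]$. On this interval $h=(a_{l+1}+o(1))w$, $0<w\leq1$ and $(-1)^l\delta_l>0$. Therefore $(-1)^{l+1}a_{l+1}\geq1-o(1)$, which is (c) for $j=l$.
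\end{proof}

\subsection{Connection with existing results}

Theorems~\ref{rate} and~\ref{upper} show that the modulus of continuity in \cite[Theorem 2.3]{CSU} is not needed to approach the guarantee $\beta M\leq E$. They do not bound the further steps which may be taken before $n+2$ alternating active points appear and the algorithm stops. Theorems~\ref{sharp}--\ref{valley} show that the exponential base and the factor $1-\beta$ in our estimates belong to the method itself. Theorems~\ref{many} and~\ref{one} rule out, for the spline algorithm with exact line search, any iteration bound polynomial in the number of knots or in the degree.

One question remains open. Without interior knots, exact line search can be exponentially inefficient in a single step, by Theorem~\ref{sharp}, but our exponentially long run uses shorter steps. We do not know whether exact line search also admits exponentially long runs in that case.

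\end{document}
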